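\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Hidden symmetries of orthogonal group integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the integrals $I(a)=\int_{SO_n}\prod u_{ij}^{a_{ij}}\,du$ as a function of all $n^2$ exponents, with $n\geq3$ fixed. We determine the linear parts of all rational affine substitutions of the exponents which preserve the recurrences of $I$, up to a normalization by factorials. For $n\geq4$ they come from row and column permutations and transposition. For $n=3$ they form a group ten times larger, isomorphic to $S_6$, because of a $3\times3$ flipping formula. The explanation is that the integrals over $SO_3$ are six-point Koba-Nielsen integrals, and this also gives an exact formula for all of them. Finally, we solve the modelling problem of Banica and Schlenker, for every set of entries and in every dimension.
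\end{abstract}

\maketitle

\section*{Introduction}

This paper is about the joint moments of the entries of a random rotation,
$$I(a)=\int_{SO_n}\prod_{i,j=1}^nu_{ij}^{a_{ij}}\,du,$$
regarded as one function of the matrix $a\in M_n(\mathbb N)$. When all row and column sums of $a$ are even this is also the integral over $O_n$, and the other integrals over $O_n$ vanish.

Individual values of $I$ can be obtained from the Weingarten formula \cite{csn}, \cite{cma}, or from the recursions of Gorin \cite{gor}, Braun \cite{bra} and Gorin and L\'opez \cite{glo}. At $n=3$ they are the ``rotational averages'' of molecular physics \cite{ath}. Much less is known about the structure of the function $I$. Banica, Collins and Schlenker \cite{bcs} discovered that it has a hidden symmetry on two-row matrices, the ``flipping principle'': after a normalization by factorials, $I(a)$ does not change when one column of $a$ is turned upside down.

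Banica and Schlenker \cite{bsc} took up from there the questions of symmetry and normalization for larger matrices. They singled out the $3\times3$ case as the main problem, and noticed that a column can no longer be flipped there. They also asked to what extent the Euler-Rodrigues formula, which models $SO_3$ by quadratic forms on a sphere, survives in higher dimensions.

We settle here the symmetry question for $n\times n$ matrices with $n$ fixed, and the modelling question in general. As in the theory of hypergeometric functions, a symmetry will be a substitution which preserves the equations of the function, here its linear recurrences with polynomial coefficients. We allow any affine change of the exponents with invertible rational linear part, and any normalization by a product of Gamma functions of rational linear forms plus constants. Symmetries are recorded by their linear parts; see Definition 1.3. We prove the following.
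\begin{enumerate}
\item For $n\geq4$ the only symmetries of $I$ are the obvious ones, generated by row and column permutations and by transposition.

\item For $n=3$ the symmetry group is $S_6$. It permutes ten quantities, the nine exponents and $-2-\Sigma a_{ij}$. It is generated by the $72$ obvious symmetries and by the formula
$$I\begin{pmatrix}a_{11}&a_{12}&p\\ a_{21}&a_{22}&q\\ r&s&a_{33}\end{pmatrix}
=\pm I\begin{pmatrix}a_{11}&a_{12}&q\\ a_{21}&a_{22}&p\\ s&r&-2-\Sigma a_{ij}\end{pmatrix},$$
where $I$ is continued as a rational function of its last entry, of fixed parity.

\item Up to signs, a random element of $SO_3$ is a random configuration of six points on the projective line, and $I(a)$ is a Koba-Nielsen integral. It follows that $I(a)$ is, up to factorials, a single transvectant of three explicit binary forms.

\item For $n\geq4$, a set of entries of $SO_n$ has a model of Euler-Rodrigues type, in the sense of \cite{bsc}, if and only if it lies in one row or column and has at most $\rho(n-1)+1$ elements, where $\rho$ is the Hurwitz-Radon function.
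\end{enumerate}

The main difficulty in (1) and (2) is the unknown normalization. By Laplace's method, a symmetry acts on the critical points of the monomials, and the normalization displaces all critical points of a given monomial by the same factor. By comparing two critical points at a time, we show that this factor is constant. A symmetry is therefore a monomial change of variables. We then find these by classifying the shortest polynomials which vanish on $SO_n$.

Some of the ingredients are classical. The link between orthogonal matrices and self-associated point sets, and the symmetry between the ten quadrics in the Euler-Rodrigues formula, belong to the theory of theta functions \cite{hud}, \cite{dor}. The use of $M_{0,n}$ to explain symmetries of Euler integrals is developed in \cite{bro}. For critical points of monomials and their relation to recurrences see \cite{huh}, \cite{mte}, and for the map attached to a product of factorials see \cite{kap}. Shortest polynomials were studied for determinantal varieties in \cite{dkw}.

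The definitions are in Section 1. Sections 2-3 deal with $SO_3$, Sections 4-5 with the normalization, and Sections 6-7 with the case $n\geq4$. The modelling problem is solved in Section 8, and Section 9 lists what remains open.

\section{Group integrals}

We fix $n\geq3$ and set $d=n(n-1)/2$. A position in an $n\times n$ matrix is called a cell, and a row or column is called a line. We write $u^a=\prod u_{ij}^{a_{ij}}$ and $|a|=\Sigma a_{ij}$. The entrywise product is denoted by $\circ$, and the matrix units by $E_{ij}$, or $E_e$ for a cell $e$. Let
$$X=\{u\in SO_n(\mathbb C)\mid u_{ij}\neq0\ \text{for all}\ i,j\}.$$
The group $\mathcal S$ of sign changes $u_{ij}\to\epsilon_i\eta_ju_{ij}$ with $\prod\epsilon_i\prod\eta_j=1$ acts freely on $X$, and we set $\bar X=X/\mathcal S$. The monomial $u^a$ is invariant exactly when all line sums of $a$ have the same parity. Such integer matrices form a lattice $\mathcal L$, outside of which $I$ vanishes. When permuting rows or columns we change a sign if needed, in order to stay in $SO_n$.

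\begin{proposition}
The variety $X$ has the following properties:
\begin{enumerate}
\item If $c\circ X=X$ for some matrix $c$, then $c\in\mathcal S$.

\item The invertible regular functions on $\bar X$ are the $\lambda u^\nu$, with $\lambda\in\mathbb C^*$ and $\nu\in\mathcal L$ uniquely determined.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) By density $c$ preserves $SO_n(\mathbb C)$. Signed permutation matrices give $c_{ij}=\pm1$, and matrices with one $2\times2$ rotation block give $c_{ij}c_{kj}=c_{il}c_{kl}$. Thus $c_{ij}=\epsilon_i\eta_j$, and the determinant gives $c\in\mathcal S$.

(2) Taking the $j$-th column makes $SO_n(\mathbb C)$ a bundle with connected fibers over the complex sphere. So the equations $u_{ij}=0$ define reduced irreducible divisors, and they are distinct, as permutation matrices show. Since the invertible regular functions on a connected semisimple group are constant, those on $X$ are monomials.
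\end{proof}

\begin{definition}
A ``recurrence'' of $I$ is an operator $Pf(a)=\sum_{\nu\in\mathcal L}p_\nu(a)f(a+\nu)$, with finitely many rational coefficients $p_\nu$, such that after multiplication of $P$ by a suitable nonzero polynomial we have $PI(a)=0$ for all $a\in\mathcal L$ with large enough entries.
\end{definition}

For instance, a relation $\sum c_\nu u^\nu=0$ on $\bar X$ gives a recurrence with constant coefficients. Other recurrences come from integration by parts.

By a ``normalization'' we mean a function of the form
$$\Theta(a)=r(a)\,e^{\lambda(a)}\prod_j\Gamma(\ell_j(a)+c_j)^{m_j},$$
where $r\neq0$ is a rational function, $\lambda$ is a linear form, the $\ell_j$ are finitely many nonzero linear forms with rational coefficients, $c_j\in\mathbb C$ and $m_j\in\mathbb Z$. Given also an invertible linear map $M$ of $M_n(\mathbb Q)$ and a matrix $t\in M_n(\mathbb C)$, we have a substitution acting on meromorphic functions,
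$$Sf(a)=(\Theta f)(Ma+t).$$
If $k$ is sufficiently divisible and $P$ has its shifts $\nu$ in $k\mathcal L$, then $S^{-1}PS$ has rational coefficients, and has its shifts in $\mathcal L$.

\begin{definition}
We call $M$ a ``symmetry'' of $I$ if there are $t,\Theta,k$ as above such that $S^{-1}PS$ is a recurrence of $I$, for every recurrence $P$ of $I$ with shifts in $k\mathcal L$.
\end{definition}

In words, $SI$ formally satisfies the equations of $I$. Row and column permutations and transposition generate the group $S_n\wr S_2$ of ``obvious'' symmetries.

\section{The six-point model}

In this section and the next one $n=3$, and $(i,k,l)$ denotes a cyclic permutation of $(1,2,3)$. The configurations of six distinct points $0,1,\infty,x_1,x_2,x_3$ on the projective line form the moduli space $M_{0,6}$. For $u\in X$ we set
$$s_i=\frac{u_{i1}}{u_{i3}},\qquad t_i=\frac{u_{i2}}{u_{i3}},\qquad x_i=-s_ks_l=1+t_kt_l,$$
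where the last equality says that rows $k,l$ are orthogonal.

\begin{proposition}
The map $u\to x$ identifies $\bar X$ with $M_{0,6}$, and we have
$$(u_{i1}^2,u_{i2}^2,u_{i3}^2)=\frac{\big((1-x_i)x_kx_l,\ x_i(1-x_k)(1-x_l),\ x_i(x_i-1)\big)}{(x_i-x_k)(x_i-x_l)}.$$
The real rotations correspond to the set $\mathcal D$ of triples having one point in each of the intervals $(-\infty,0)$, $(0,1)$, $(1,\infty)$.
\end{proposition}

\begin{proof}
We have $x_i\neq0,1$, and $s_i^2=-x_kx_l/x_i$, $t_i^2=(x_k-1)(x_l-1)/(x_i-1)$. Thus
$$\frac{1}{u_{i3}^2}=s_i^2+t_i^2+1=\frac{(x_i-x_k)(x_i-x_l)}{x_i(x_i-1)}.$$
This gives the formula, and shows that the $x_i$ are distinct. Conversely, a point of $M_{0,6}$ determines each of the vectors $s,t$ up to sign, and then each $u_{i3}$ up to sign. We obtain $32$ orthogonal matrices, and the $16$ of determinant $1$ form one orbit of $\mathcal S$.

For real $x$, the three numbers $u_{i3}^2$ are positive exactly when $x\in\mathcal D$, and then $s_i^2$ and $t_i^2$ are positive as well.
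\end{proof}

Let $r_i,c_j$ be the row and column sums of $a$. We define a ``dual'' matrix $b$ by
$$b_{ij}=\frac{r_i+c_j}{2}-a_{ij}.$$
This is half the sum of the four other entries on the lines through $(i,j)$. If $a\in\mathcal L$ has entries in $\mathbb N$ then so does $b$, and $|b|=2|a|$. We write $\Delta(x)=\prod_{i<j}(x_i-x_j)$.

\begin{theorem}
The image of the Haar measure of $SO_3$ is $dx/(2\pi^2|\Delta(x)|)$ on $\mathcal D$. Thus for complex exponents with real parts $\geq0$ we have the ``six-point formula''
$$\int_{SO_3}\prod_{ij}|u_{ij}|^{a_{ij}}du=\frac{1}{2\pi^2}\int_{\mathcal D}\prod_i|x_i|^{b_{i1}}|1-x_i|^{b_{i2}}\prod_{i<j}|x_i-x_j|^{-1-(r_i+r_j)/2}dx.$$
\end{theorem}

\begin{proof}
Let $\omega$ be the invariant $3$-form dual to the infinitesimal rotations of the three pairs of rows. Its total volume is $8\pi^2$. With $z_i=u_{i3}$, the rotation of rows $i,k$ acts by
$$\dot s_i=(s_k-s_i)z_k/z_i,\qquad\dot s_k=(s_k-s_i)z_i/z_k,\qquad\dot s_l=0.$$
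It follows that
$$ds_1ds_2ds_3=\pm\Delta(s)\det\begin{pmatrix}z_2/z_1&z_1/z_2&0\\ z_3/z_1&0&z_1/z_3\\ 0&z_3/z_2&z_2/z_3\end{pmatrix}\omega=\pm2\Delta(s)\,\omega.$$
Also $dx=\pm2s_1s_2s_3\,ds$ and $\Delta(x)=s_1s_2s_3\Delta(s)$, so $dx/\Delta(x)=\pm4\omega$. The map $u\to x$ has degree $16$, which gives the constant $16/(4\cdot8\pi^2)$. The integration formula now follows from Proposition 2.1.
\end{proof}

The map from $a$ to the nine exponents on the right is invertible. So the integrand is the general one of Koba and Nielsen \cite{kni} for six points.

The form $dx/\Delta(x)$ is also the Haar form of another group, and this has an algebraic consequence. We extend each $2\times2$ matrix $g$ to the $3\times3$ matrix with zero line sums having $g$ as upper left corner, and we denote it again by $g$.

\begin{theorem}
For $a\in\mathcal L\cap M_3(\mathbb N)$ we have the ``duality formula''
$$\int_{SO_3}\prod_{ij}u_{ij}^{a_{ij}}\,du=(-1)^{|a|}\int_{SU_2}\prod_{ij}g_{ij}^{b_{ij}}\,dg.$$
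\end{theorem}

\begin{proof}
The formula $x_i=-g_{i1}/g_{i3}$ identifies $M_{0,6}$ with the open subset of $PGL_2(\mathbb C)$ where the nine $g_{ij}$ are nonzero. Here the $x_i$ are the images under $g$ of three fixed points of the projective line. So the M\"obius invariant form $\omega'=dx/\Delta(x)$ is a Haar form.

For $u\in X$ let $\rho_i,\kappa_j$ be the products of the entries in row $i$ and column $j$, and let $\varpi$ be the product of all entries. The matrix $g_{ij}=\rho_i\kappa_j/u_{ij}$ has zero line sums, by orthogonality, and it represents the image of $u$ in $M_{0,6}$. From $u_{33}=u_{11}u_{22}-u_{12}u_{21}$ we get
$$D:=g_{11}g_{22}-g_{12}g_{21}=-\varpi.$$
The product of the four other entries of $g$ on the lines through $(i,j)$ is $\varpi^2u_{ij}^2$. Comparing exponents, we obtain $g^b=\varpi^{|a|}u^a$, that is,
$$u^a=(-1)^{|a|}g^b/D^{|a|}.$$
In particular each $u_{ij}^2$ is a regular function on the whole of $PGL_2(\mathbb C)$.

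The polynomial $u^a-I(a)$ has mean zero, so by complete reducibility it is a sum of derivatives of polynomials along invariant vector fields. Hence $(u^a-I(a))\omega=d\eta$, with $\eta$ a regular $2$-form on $SO_3(\mathbb C)$. After averaging over $\mathcal S$, the form $\eta$ descends to $M_{0,6}$. We claim that it extends to $PGL_2(\mathbb C)$. Let $y$ be a local equation for one of the divisors $g_{ij}=0$, at a generic point. After the substitution $y=w^2$ the entries of $u$ have holomorphic branches, so the pullback of $\eta$ is holomorphic. Since $y^m=w^{2m}$ and $y^mdy=2w^{2m+1}dw$, this forces $\eta$ to have no pole on $y=0$, and proves the claim.

Thus $((-1)^{|a|}g^b/D^{|a|}-I(a))\omega'$ is exact on $PGL_2(\mathbb C)$, and its integral over the compact subgroup $PSU_2$ vanishes.
\end{proof}

On three pairs of variables $(v_i,w_i)$, consider the operators $\Omega_{ik}=\partial_{v_i}\partial_{w_k}-\partial_{w_i}\partial_{v_k}$.

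\begin{theorem}
Let $a\in\mathcal L\cap M_3(\mathbb N)$, and set $N=|a|$, $m_i=(N-r_i)/2$. Then
$$I(a)=\frac{(-1)^N}{(N+1)!}\cdot\frac{\Omega_{23}^{m_1}\Omega_{31}^{m_2}\Omega_{12}^{m_3}}{m_1!\,m_2!\,m_3!}\prod_{i=1}^3v_i^{b_{i1}}w_i^{b_{i2}}(-v_i-w_i)^{b_{i3}}.$$
Moreover, the denominator of $I(a)$ divides ${\rm lcm}(1,2,\ldots,N+1)$.
\end{theorem}

\begin{proof}
The first two rows of $g\in SU_2$ are $(\alpha,\beta)$ and $(-\bar\beta,\bar\alpha)$. Since $g^b$ has degree $2N$, its integral is $1/(N+1)!$ times its expectation for independent standard complex Gaussian variables $\alpha,\beta$. With $(v_i,w_i)=(g_{i1},g_{i2})$, the Wick formula says that this expectation is obtained by applying $\exp(\Omega_{12}+\Omega_{23}+\Omega_{31})$ and evaluating at $0$. The $i$-th factor has degree $N-m_i$, so only the term in the statement contributes.

For the last assertion, $g^b$ is an integer combination of monomials in $\alpha,\beta,\bar\alpha,\bar\beta$, whose integrals are $0$ or of the form $\int_0^1t^j(1-t)^{N-j}dt$.
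\end{proof}

As an example, for $u^a=u_{11}u_{12}u_{21}u_{22}$ all entries of $b$ are $1$ except for $b_{33}=0$, and we get $I(a)=-\int_0^1t(1-t)(1-2t)^2dt=-1/30$, in agreement with the Weingarten formula.

\section{The flipping formula}

The obvious symmetries permute $x_1,x_2,x_3$, permute $0,1,\infty$, and exchange these two triples. The other permutations of the six points should give something new. We write
$$a=\begin{pmatrix}a_{11}&a_{12}&p\\ a_{21}&a_{22}&q\\ r&s&e\end{pmatrix},\qquad
a'=\begin{pmatrix}a_{11}&a_{12}&q\\ a_{21}&a_{22}&p\\ s&r&-2-|a|\end{pmatrix}.$$
If $a\in\mathcal L$ then $p+q\equiv r+s$ modulo $2$, and each line sum changes by $p+q$ modulo $2$. So $a\to a'$ is an involution of $\mathcal L$.

\begin{theorem}
Fix the eight entries other than $e$ in $\mathbb N$. On the values of $e$ for which $a\in\mathcal L$, the integral $I(a)$ is a rational function of $e$. Extended in this way to negative $e$, it is finite and satisfies the ``$3\times3$ flipping formula''
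$$I(a')=-(-1)^{(q+s-p-r)/2}\,I(a).$$
The linear part of $a\to a'$ is a symmetry of $I$.
\end{theorem}

\begin{proof}
With ${\rm i}=\sqrt{-1}$, consider the following map, defined for $u_{33}\neq0$:
$$\tau(u)=\frac{1}{u_{33}}\begin{pmatrix}u_{11}&u_{12}&-{\rm i}u_{23}\\ u_{21}&u_{22}&{\rm i}u_{13}\\ -{\rm i}u_{32}&{\rm i}u_{31}&1\end{pmatrix}.$$
Since $u\in SO_3(\mathbb C)$ is orthogonal and equals its cofactor matrix, the rows of $\tau(u)$ are orthonormal. As $\tau(1)=1$, we have $\tau(u)\in SO_3(\mathbb C)$. Also, $\tau$ commutes with left and right multiplication by the subgroup $SO_2$ which fixes the third coordinate.

Let $F,F'$ be the monomials $u^a,u^{a'}$ with the power of $u_{33}$ removed, and let $m=|a|-e$ be their degree. Their averages over $SO_2\times SO_2$ are polynomials $Q,Q'$ in $z=u_{33}$. With $\varepsilon={\rm i}^{q+s-p-r}=\pm1$ we have $F(\tau(u))=\varepsilon z^{-m}F'(u)$, and therefore
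$$Q'(z)=\varepsilon z^mQ(1/z).$$
Write $Q=\Sigma q_jz^j$. Since $a\in\mathcal L$, only terms with $e+j$ even occur. The variable $z$ is uniform on $[-1,1]$, so
$$I(a)=\sum_j\frac{q_j}{e+j+1}.$$
The denominators are odd, and the last entry of $a'$ is $-2-e-m$. Thus
$$I(a')=\sum_j\frac{\varepsilon q_j}{(-2-e-m)+(m-j)+1}=-\varepsilon I(a).$$

Finally, when the eight other entries are large, a recurrence of $I$ is an identity between rational functions of $e$, so it holds for negative $e$ too. Substituting the flipping formula into it gives the transformed recurrence. The sign $-\varepsilon$ is a normalization, so Definition 1.3 is satisfied.
\end{proof}

\section{Critical points}

We return to arbitrary $n\geq3$. In logarithmic coordinates, the tangent space of $X$ at $u$ and its annihilator for the pairing $\Sigma a_{ij}b_{ij}$ are
$$T_u=\{((Au)_{ij}/u_{ij})\mid A^t=-A\},\qquad N_u=\{u\circ(Bu)\mid B^t=B\}.$$
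Thus $a\in N_u$ means that $u$ is a critical point of $\log u^a$ on $X$. The pairs $(u,a)$ with $a\in N_u$ form a vector bundle $\Lambda$ over $X$, which is irreducible of dimension $n^2$.

\begin{proposition}
The projection $\Lambda\to M_n(\mathbb C)$ has dense image. For any recurrence of $I$ with polynomial coefficients $p_\nu$, of maximal degree $D$, their homogeneous parts $\bar p_\nu$ of degree $D$ satisfy $\sum\bar p_\nu(a)u^\nu=0$ on $\Lambda$.
\end{proposition}

\begin{proof}
By Proposition 1.1 there is a real $u_0\in X$ such that $c\circ u_0\notin X$ for all sign matrices $c\notin\mathcal S$. Let $a_0=u_0\circ u_0$. The rows of $u\circ u$ are probability vectors, so by the Gibbs inequality $\prod|u_{ij}|^{(a_0)_{ij}}$ attains its maximum on $SO_n$ exactly on $\mathcal Su_0$. The second derivative of its logarithm along $e^{tA}u_0$ is $-2\Sigma A_{ij}^2$, so the maximum is nondegenerate.

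Hence for $a$ in an open cone around $a_0$ the maximum is attained on a single orbit $\mathcal Su(a)$, with $u(a)$ analytic in $a$. This proves the first assertion. If $a$ has even integer entries, the measure $u^{ka}du/I(ka)$ concentrates on this orbit as $k\to\infty$, so
$$I(ka+\nu)/I(ka)\to u(a)^\nu.$$
Negative entries in $\nu$ are handled by writing $ka+\nu=(k-k_0)a+(k_0a+\nu)$. Dividing the recurrence at $ka$ by $k^DI(ka)$, we get the desired equation at $(u(a),a)$. By homogeneity and continuity it holds on an open set of real points of $\Lambda$, hence on $\Lambda$.
\end{proof}

The next lemma, on monomials with two prescribed critical points, is the key step.

\begin{lemma}
Let $\Pi$ be a $2$-dimensional space of linear forms on $M_n(\mathbb C)$. For generic $(u,u')\in X\times X$ we have $T_u\cap T_{u'}=0$, and the restriction of $\Pi$ to $L=N_u\cap N_{u'}$ has rank $2$.
\end{lemma}

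\begin{proof}
(1) We first compute a limiting position. Let $A,A'$ be antisymmetric with nonzero off-diagonal entries, and let $W\in SO_n$ be a signed permutation matrix supported on the cells $(i,i+1)$, with indices modulo $n$. We take $u=e^{\varepsilon A}$ and $u'=e^{\varepsilon A'}W$. Then $\log u_{ii}=O(\varepsilon^2)$, and for $i\neq j$ we have
\begin{equation}
\log u_{ij}=\log(\varepsilon A_{ij})+\frac{\varepsilon}{2}\cdot\frac{(A^2)_{ij}}{A_{ij}}+O(\varepsilon^2).\tag{$*$}
\end{equation}
As $\varepsilon\to0$, the space $T_u$ tends to the span of the $E_{ij}+E_{ji}$, and $T_{u'}$ tends to the span of the $E_{i,j+1}+E_{j,i+1}$, with $i\neq j$.

Regard these vectors as edges between cells. They stay within the antidiagonals $\{(i,s-i)\}$, where they act on the row index by the reflections $i\to s-i$ and $i\to s-1-i$. These two reflections generate a transitive group, and have two fixed points in total. So each antidiagonal is a path. The $2d$ vectors are therefore independent, which gives $T_u\cap T_{u'}=0$. Moreover $L$ tends to the space $L_0$ spanned by $\alpha_1,\ldots,\alpha_n$, where $\alpha_s$ has alternating entries $\pm1$ along the $s$-th path.

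(2) Each $\alpha_s$ is a signed permutation matrix in which both signs occur. The differences of its images under row and column permutations include $2(E_e-E_f)$, for any cells $e,f$ not on a common line. These span the hyperplane $|a|=0$. So after permuting rows and columns we may assume that $\Pi$ does not vanish on $L_0$.

Suppose that the generic rank of $\Pi$ on $L$ is $1$. Over the open set where $T_u\cap T_{u'}=0$ and this rank is $1$, the triples $(u,u',a)$ with $a\in L\cap\Pi^\perp$ form an irreducible variety $\mathcal F$, of dimension $2d+n-1=n^2-1$. Since $\Pi^\perp$ has dimension $n^2-2$, no point of $\mathcal F$ is isolated in its fiber over $a$. So the Hessian of $\log u^a$ is degenerate at $u$ or at $u'$. As $\mathcal F$ is irreducible and stable under $u\leftrightarrow u'$, both Hessians are degenerate everywhere on $\mathcal F$.

(3) As $\varepsilon\to0$, the space $L\cap\Pi^\perp$ tends to the hyperplane $F_0=L_0\cap\Pi^\perp$ of $L_0$, which does not depend on $A,A'$. Let $a$ be a generic point of $F_0$. It is antisymmetric off the diagonal. By $(*)$, in the coordinates $\log A_{ij}$ the Hessian at $u$, divided by $\varepsilon$, tends to the Hessian of the Laurent polynomial
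$$f(A)=\sum_{i<j}a_{ij}\sum_{k\neq i,j}\frac{A_{ik}A_{kj}}{A_{ij}}.$$
Thus the latter Hessian is degenerate for all $A$. This implies that the exponent vectors of $f$ do not span $\mathbb Q^d$. Indeed, the Cauchy-Binet formula expands the determinant over the bases formed by exponent vectors, and for a generic weight the unique basis of maximal weight contributes a term which cannot cancel.

The exponent vectors are the $e_{ik}+e_{kj}-e_{ij}$ with $a_{ij}\neq0$, where the $e_{ij}=e_{ji}$ form the standard basis. If $a$ is nonzero on the three sides of a triangle $ijk$, they generate $e_{ij},e_{ik},e_{jk}$. So $a$ must have a zero entry, which means that $F_0$ is spanned by all the $\alpha_s$ but one.

(4) Let $n\geq4$, and let $\alpha_s$ be the missing vector. One of the two reflections of the $s$-th antidiagonal has a fixed point $k$. Since step (3) applies equally to $u'$, with the columns shifted, we may assume that it is the first one. The pairs $\{i,j\}$ with $a_{ij}=0$ then form a matching which avoids $k$. The triangles through $k$ give all the $e_{ij}$ outside this matching. For $\{i,j\}$ in the matching, the vector $e_{ij}+e_{jk}-e_{ik}$ gives $e_{ij}$. This contradicts (3).

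(5) Let $n=3$. By (3), after any permutation of rows and columns, each $\ell\in\Pi$ vanishes on two of the three $\alpha_s$. These are supported on the three permutations of one parity, and the middle cells of their paths form a permutation of the other parity. Every cell lies on one even and one odd permutation, so we can rearrange the coefficients of $\ell$ in a $3\times3$ array, with rows and columns indexed by the even and odd permutations. Call an entry good for a line of this array if it equals half the sum of that line. The vanishing conditions give at least six good entries for the rows, and at least six for the columns.

A line with three good entries is zero, and a line with exactly two is $(x,x,0)$ up to order. A line with a single nonzero entry has no good entry. If some line has no good entry, then the two parallel lines are zero, and it follows that $\ell$ has a single nonzero coefficient. If all lines have exactly two good entries, then $\ell$ is constant on its support. In the remaining case every line has a good entry and some line, say a row, is zero. Then the columns are of the form $(x,\pm x,0)$. Another row has at least two good entries, so some column is zero, and the rows are of this form too. In all cases $\ell$ is proportional to a form with coefficients $0,\pm1$. Such forms cannot fill the plane $\Pi$, and this contradiction finishes the proof.
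\end{proof}

\section{The normalization problem}

We can now show that normalizations do not create any symmetries.

\begin{theorem}
If $M$ is a symmetry of $I$, then $M\mathcal L=\mathcal L$, and there is an automorphism $\phi$ of $\bar X$ such that $\phi^*(u^\nu)$ is a constant multiple of $u^{M\nu}$, for all $\nu\in\mathcal L$.
\end{theorem}

\begin{proof}
Let $\Theta,k$ be as in Definition 1.3, and let $\mathbb T$ be the torus with character lattice $kM\mathcal L$. Let $X_1,X_2\subset\mathbb T$ be the images of $X$ under the maps $z^\mu=u^\mu$ and $z^\mu=u^{M^{-1}\mu}$. They are closed and irreducible, of dimension $d$. We write $u$ also for its image in $X_1$.

Each equation $\sum c_\mu z^\mu=0$ of $X_2$ gives a recurrence with constant coefficients and shifts in $k\mathcal L$. Its transform is the recurrence
$$\sum_\mu c_\mu\frac{\Theta(a+\mu)}{\Theta(a)}\,I(a+\mu)=0.$$
The rational function $\Theta(a+\mu)/\Theta(a)$ has degree $\delta(\mu)=\Sigma m_j\ell_j(\mu)$, and leading part
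$$h(a)^\mu=e^{\lambda(\mu)}\prod_j\ell_j(a)^{m_j\ell_j(\mu)}.$$
This defines a map $h$ to $\mathbb T$, outside the hyperplanes $\ell_j=0$. By Proposition 4.1, for $a\in N_u$ the point $u\,h(a)$ satisfies the equation obtained by keeping the terms with $\delta(\mu)$ maximal. In other words it lies in the initial degeneration $X_2^\delta$ of $X_2$. This variety has dimension at most $d$, and is stable under the one-parameter subgroup $\delta$; see \cite{mst}, Chapters 2-3.

Take $(u,u')$ generic, and $a$ generic in $L=N_u\cap N_{u'}$. By Lemma 4.2 no $\ell_j$ vanishes on $L$. So $u/u'$ is the quotient of the two points $u\,h(a)$ and $u'h(a)$ of $X_2^\delta$. Since $T_u\cap T_{u'}=0$, the quotients $u/u'$ fill a set of dimension $2d$. If $\delta$ were nonzero, the quotients of points of $X_2^\delta$ would form a set of dimension at most $2d-1$. Hence $\delta=0$ and $X_2^\delta=X_2$.

For the same dimension reason, a generic $u/u'$ is a quotient of two points of $X_2$ in only finitely many ways. So $h$ is constant on $L$. By grouping proportional forms we can write
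$$h(a)^\mu=c^\mu\prod_j\ell_j(a)^{q_j\ell_j(\mu)},$$
with $c\in\mathbb T$, with $q_j\neq0$, and with pairwise non-proportional $\ell_j$. By Lemma 4.2 these forms remain nonzero and pairwise non-proportional on $L$. By unique factorization, the product must be empty. Thus $h=c$, and $cX_1=X_2$.

The maps $\bar X\to X_1$ and $\bar X\to X_2$ are restrictions of isogenies of tori, so they are finite, and they are birational by Proposition 1.1 (1). Since $\bar X$ is smooth, it is the normalization of both varieties. So multiplication by $c$ lifts to an automorphism $\phi$ of $\bar X$. By Proposition 1.1 (2), $\phi$ induces an automorphism of $\mathcal L$. It agrees with $M$ on $k\mathcal L$, hence everywhere.
\end{proof}

\begin{theorem}
At $n=3$ the symmetries of $I$ form a group isomorphic to $S_6$, generated by the obvious symmetries and by the flip of Theorem 3.1.
\end{theorem}

\begin{proof}
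It is known that the automorphisms of $M_{0,6}$ are exactly the $720$ permutations of the six points; see \cite{ekr}, \cite{lin}. They act faithfully on $\mathcal L$ by Proposition 1.1. By Proposition 2.1 and Theorem 5.1, all symmetries belong to this copy of $S_6$. Symmetries can be composed, the obvious ones form the maximal subgroup $S_3\wr S_2$, and the flip is not obvious. So we obtain the whole group.
\end{proof}

Observe that all the generators permute the ten numbers $a_{ij}$ and $-2-|a|$.

\section{Short relations}

From now on $n\geq4$. A set $Z$ of cells is called ``free'' if some $u\in SO_n(\mathbb C)$ has its zeros exactly on $Z$, with the differentials $du_e$, $e\in Z$, independent at $u$. This is the transversality condition used in \cite{csh}. A set of $n-1$ cells is called ``blocking'', of row type, if its cells lie in distinct columns and in at most two rows. Blocking sets of column type are defined by transposition.

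\begin{lemma}
A set $Z$ of at most $n-1$ cells is avoided by some permutation matrix. If $Z$ is not blocking, then it is free.
\end{lemma}

\begin{proof}
Fewer than $m$ cells in an $m\times m$ square can be moved strictly above the diagonal by row and column permutations: put an empty column and a nonempty row first, and use induction. This proves the first assertion.

Assume that $Z$ is not blocking, and put an empty row and an empty column last. We claim that in the remaining square, of size $m=n-1$, we can arrange for $Z$ to contain no diagonal cell and no symmetric pair of cells. For $|Z|<m$ this was just done. Let $|Z|=m$. If some row and some column each contain at least two cells, we put that row and an empty column first, and triangularize the rest. Otherwise, up to transposition, each column contains one cell. Then $Z$ meets $k\geq3$ rows, which we number $1,\ldots,k$. We order the columns so that $Z$ contains $(1,2),(2,3),\ldots,(k,1)$. Its other cells $(i,j)$ have $i\leq k<j$, and the claim is proved.

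The functions $u_e$, $e\in Z$, are now part of a coordinate system at the identity. Their zero set is a smooth germ $Y$, whose tangent space consists of the antisymmetric matrices $A$ vanishing on $Z$. It remains to see that no other entry vanishes identically on $Y$. This is clear to first order, except for the $u_{ji}$ with $(i,j)\in Z$. For these we have on $Y$
$$u_{ii}u_{ji}=-\sum_{k\neq i,j}u_{ik}u_{jk},$$
and the quadratic part of the right side contains the nonzero term $-A_{in}A_{jn}$.
\end{proof}

The ``orthogonality relations'' are the $\sum_ju_{ij}u_{kj}=0$ with $i\neq k$, and their transposes. On $SO_4$ we also have $18$ ``minor relations'', which equate up to sign two complementary $2\times2$ minors.

\begin{theorem}
For $n\geq4$, a nonzero Laurent polynomial vanishing on $X$ has at least $n$ terms. Those with $n$ terms are, up to a scalar and a monomial factor, the orthogonality relations and, at $n=4$, the minor relations.
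\end{theorem}

\begin{proof}
(1) Take a relation with $m\leq n$ terms, and divide it by a monomial so that the minimal exponent of each variable is $0$. Choose a cell where the exponents are not all equal, and keep only the terms with minimal exponent there. Repeat until one term is left. The chosen cells form a set $Z$ with $|Z|\leq m-1$.

This set is not free. Otherwise we could use the $u_e$, $e\in Z$, as part of a local coordinate system in which all other entries are invertible. The surviving term would give the lexicographically smallest monomial in these coordinates, and nothing could cancel it.

By Lemma 6.1, $Z$ is blocking. So $m=n$, and every step discards exactly one term, whatever the choices. In particular the supports $S_1,\ldots,S_n$ of the terms are disjoint. None is empty, since otherwise a signed permutation matrix avoiding one cell of each of the others would violate the relation. Finally, every ``transversal'', meaning a choice of one cell from each of $n-1$ supports, is a possible $Z$, hence is blocking.

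(2) Let $n\geq5$. Two blocking sets with three common cells have the same type. Any two transversals are connected by changing one cell at a time, so we may assume that they are all of row type. Then different supports meet different columns, and the relation reads $\sum_jf_j(v_j)=0$, where $f_j$ is a multiple of a monomial in the $j$-th column $v_j$.

Changing the signs of two columns fixes some terms, so it fixes all terms, there being no shorter relation. Thus each $f_j$ is even. Replacing $(v_1,v_2)$ by $(v_2,-v_1)$, we get
$$f_1(v_1)+f_2(v_2)-f_1(v_2)-f_2(v_1)=0.$$
This has fewer than $n$ terms, so $f_1=f_2$, and likewise all the $f_j$ are equal. They involve at most two variables by the blocking property, and at least two by evaluation at the identity. So the relation is $\sum_ju_{ij}^pu_{kj}^q=0$ with $p,q\geq1$. Rows proportional to $(1,1,-2,0,\ldots)$ and $(1,1,1,0,\ldots)$ give $2+(-2)^p=0$. Hence $p=1$, and similarly $q=1$.

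(3) Let $n=4$, and denote the monomials by $m_1,\ldots,m_4$. Two cells of a blocking triple share a line, so we may assume that $(i,1)\in S_1$ and $(i,2)\in S_2$. By the blocking property, $S_3,S_4$ lie in columns $3,4$. Consider the rotations whose last two columns are $(\cos\theta,\sin\theta)$ in row $i$, and $w_k(-\sin\theta,\cos\theta)$ in the rows $k\neq i$, with $w\in S^2$. They have $u_{i1}=u_{i2}=0$, so $m_3/m_4$ is constant on them. This gives
$$m_3/m_4=\prod_k(u_{k3}/u_{k4})^{\kappa_k},\qquad2\kappa_i=\Sigma\kappa_k.$$
Whenever $\kappa_k\neq0$, both $S_3$ and $S_4$ meet row $k$, and we can repeat the argument. So
$$m_1/m_2=\prod_k(u_{k1}/u_{k2})^{\lambda_k},$$
where $2\lambda_k=\Sigma\lambda_l$ whenever $\kappa_k\neq0$, and $2\kappa_k=\Sigma\kappa_l$ whenever $\lambda_k\neq0$. In particular each of $\kappa,\lambda$ has at least two nonzero entries.

Suppose that one of them, say $\kappa$, has nonzero entries $\kappa_k,\kappa_l$ of the same sign. The blocking property confines $S_1,S_2$ to rows $k,l$. Then $\lambda$ is supported on $\{k,l\}$ with $\lambda_k=\lambda_l$, and by symmetry the same holds for $\kappa$. Otherwise each of $\kappa,\lambda$ has exactly two nonzero entries, of opposite signs. Then $S_3,S_4$ have cells in a common column, so the blocking property makes the supports of $\kappa,\lambda$ disjoint, and $\Sigma\kappa_k=\Sigma\lambda_k=0$.

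In both cases our relation is $c_1z_1^p+c_2z_2^p+c_3z_3^q+c_4z_4^q=0$, where $\Sigma z_j=0$ is an orthogonality or minor relation. Rotating columns $3,4$ of a generic $u$ fixes $z_1,z_2$, hence $\sigma=z_3+z_4\neq0$, and it moves $z_3$. So $c_3z^q+c_4(\sigma-z)^q$ is constant in $z$, which forces $q=1$. Similarly $p=1$. The $c_j$ are then equal, there being no shorter relation.
\end{proof}

\section{The symmetry group}

We are now ready for the general case of the classification.

\begin{theorem}
For $n\geq4$ the only symmetries of $I$ are the obvious ones.
\end{theorem}

\begin{proof}
Let $M$ be a symmetry, let $M^t$ be its transpose, and let $\phi$ be as in Theorem 5.1. We denote by $\mathbf 1$ the all-one matrix, and by $R_i,C_j$ the indicator matrices of the lines.

(1) Call ``simplex'' the set of exponents of an $n$-term relation, up to translation. Each such relation has a monomial multiple with exponents in $\mathcal L$, so $M$ permutes the simplices. Their edges span the hyperplane $|a|=0$, and $M\mathcal L=\mathcal L$, so $M^t\mathbf 1=\pm\mathbf 1$.

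Let $w$ be the matrix of orders of the $u_{ij}$ along a meromorphic curve germ in $X$. Then $\phi^*(u_e^2)$ has order $2(M^tw)_e$. These functions add up to $1$ on each line, so $M^tw$ has the following property:
\begin{itemize}
\item[$(\dagger)$] On each line, the minimum of $0$ and of the $n$ entries is attained at least twice.
\end{itemize}
A curve transversal to $u_f=0$ gives $w=E_f$. A plane rotation with $e^{{\rm i}\theta}\to\infty$, multiplied on both sides by generic elements, gives $w=-\mathbf 1$. Since $\mathbf 1$ violates $(\dagger)$, we have $M^t\mathbf 1=\mathbf 1$. So the matrices $v^f=M^tE_f$ satisfy $(\dagger)$, and $\sum_fv^f=\mathbf 1$.

(2) On each simplex, the linear form $E_f$ is either constant or has a ``bump'', meaning that it exceeds its other, equal, values by $1$ at one vertex. So $v=v^f$ has the same property, with the same total number of bumps. In particular the rows of $v$ satisfy $v_i+v_k=\delta_{ik}$ modulo constant vectors, where $\delta_{ik}$ is $0$ or a standard basis vector.

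For distinct $i,k,l,m$ the vector $\delta_{ik}+\delta_{lm}-\delta_{il}-\delta_{km}$ is constant, with at most two positive and two negative entries, so it is zero. Hence $\tau_i=(\delta_{ik}+\delta_{il}-\delta_{kl})/2$ does not depend on $k,l$. We have $\delta_{ik}=\tau_i+\tau_k$, and $v_i-\tau_i$ is constant.

In each column of the matrix $\tau$ with rows $\tau_i$, the sum of any two entries is $0$ or $1$. So its $j$-th column is that of $0$, $\frac12C_j$, $E_{ij}$ or $\frac12C_j-E_{ij}$, for some $i$. A given pair of rows has sum $1$ in at most one column, so $\tau$ is one of
$$0,\qquad\tfrac12C_j,\qquad E_{ij},\qquad\tfrac12C_j-E_{ij},\qquad\tfrac12C_j-E_{ij}+E_{il}\quad(l\neq j).$$
The columns of $v$ lead to the transposed list. The two descriptions must agree modulo the span of all the $R_i,C_j$. This excludes the last case, and matches the cell $(i,j)$ in the two cases before it. Therefore, modulo multiples of $\mathbf 1$, the matrix $v$ is one of
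$$E_{ij},\qquad H_{ij}=\tfrac12(R_i+C_j)-E_{ij},\qquad0,\qquad\tfrac12R_i,\qquad\tfrac12C_j,\qquad\tfrac12(R_i+C_j).$$

(3) For $n\geq5$ the numbers of bumps of these matrices are $2(n-1)$, $(n-1)(n-2)$, $0$, $d$, $d$, $2d$. So only the first type occurs.

For $n=4$, the matrix $0$ has no bumps, and the last three types are excluded by a minor relation, on which they take two values twice each. Next, two distinct matrices $E_e,E_f$ have a bump at the same vertex in exactly one simplex, because $u_eu_f$ is a term of exactly one of the $30$ relations. The same must hold for $v^e,v^f$. But $H_{ij}$ equals $1/2$ on six cells and $0$ elsewhere, and its bumps are the terms formed by two of these cells. So it shares $5$ or $0$ bumps with $E_e$. Hence either all the $v^f$ are of type $E$, or all are of type $H$. In the second case, $(\dagger)$ applied to row $i$ of $H_{ij}+c\mathbf 1$ gives $c=0$. Then $|v^f|=3$ for all $f$, which contradicts $\sum v^f=\mathbf 1$.

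(4) So in all cases $v^f$ is a matrix unit plus $c_f\mathbf 1$. Property $(\dagger)$ gives $c_f\leq0$, and $\sum v^f=\mathbf 1$ gives $c_f=0$. Thus $M$ is a permutation of the cells.

The image of a line is a set of $n$ cells on which we have a relation $\sum\chi_eu_e^2=1$, so it meets every permutation matrix. By the Frobenius-K\"onig theorem it contains an $r\times s$ block with $r+s=n+1$. Since $rs\leq n$, it is a line. A permutation of the cells which maps lines to lines belongs to $S_n\wr S_2$, and this finishes the proof.
\end{proof}

\section{The modelling problem}

The dimension $3$ is exceptional for the modelling problem as well. Set $m=n-1$. The variables considered in \cite{bsc} are the images under $O_{2m}$ of $\Sigma x_i^2-\Sigma y_i^2$ on $S^{2m-1}$. They are the forms $\langle Ax,x\rangle$, where $A$ is a symmetric involution of trace $0$. Problem 9.2 of \cite{bsc} asks for which sets $K$ of cells the family $(u_e)_{e\in K}$ over $SO_n$ has the joint law of a family of such variables. It is shown there that all sets $K$ do for $n=2,3$.

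Recall that $\rho(m)=8p+2^q$, where $m$ is an odd multiple of $2^{4p+q}$ and $0\leq q\leq3$. By the Hurwitz-Radon theorem \cite{sha}, this is the maximal number of real $m\times m$ matrices satisfying $B_i^tB_j+B_j^tB_i=2\delta_{ij}$.

\begin{theorem}
For $n\geq4$, the modelling problem has a solution if and only if $K$ is contained in a line, and $|K|\leq\rho(n-1)+1$.
\end{theorem}

\begin{proof}
For a small symmetric matrix $A$, the volume of an ellipsoid gives
$$\int_{S^{2m-1}}(1-\langle Ax,x\rangle)^{-m}dx=\det(1-A)^{-1/2}.$$
In particular the law of $\langle Ax,x\rangle$ determines the spectrum of $A$.

If $K$ is not contained in a line, we may assume that it contains $(1,1)$ and $(2,2)$, modelled by $A$ and $B$. With $h=m/2$ and rising factorials, Theorem C of \cite{bcs} reads
$$\int u_{11}^{2a}u_{22}^{2b}\,du=\frac{(\frac12)_a(\frac12)_b(h)_{a+b}}{(h)_a(h)_b(h+\frac12)_{a+b}},$$
and the other joint moments vanish. The Vandermonde identity then gives the following, in agreement with the moments of $u_{11}+u_{22}$ found in \cite{mat}:
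\begin{eqnarray*}
\int(1-s(u_{11}+u_{22}))^{-m}du
&=&\sum_ks^{2k}\sum_{a+b=k}\frac{(h)_k^2}{(h)_a(h)_b\,a!\,b!}\\
&=&\sum_k\binom{m-2+2k}{k}s^{2k}\\
&=&\frac{1}{\sqrt{1-4s^2}}\left(\frac{2}{1+\sqrt{1-4s^2}}\right)^{m-2}.
\end{eqnarray*}
The inverse square of this function should be the polynomial $\det(1-s(A+B))$. For $m\geq3$ it changes when the sign of the square root is changed, so it is not a polynomial.

Now let $K$ lie in a line. Then $\Sigma t_eu_e$ has the law of $\|t\|u_{11}$, and by Proposition 9.1 of \cite{bsc} any symmetric involution of trace $0$ models $u_{11}$. Joint laws are determined by linear combinations, so $(A_e)$ is a solution exactly when $\Sigma t_eA_e$ has trace $0$ and square $\|t\|^2$ for all $t$. This says that the $A_e$ anticommute. In a basis where one of them is $(^1_0{\ }^{\ 0}_{-1})$, the others are of the form $\left(\begin{smallmatrix}0&B_i\\ B_i^t&0\end{smallmatrix}\right)$, and the condition is $B_i^tB_j+B_j^tB_i=2\delta_{ij}$. So a solution exists exactly when $|K|-1\leq\rho(m)$.
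\end{proof}

In particular a whole row can be modelled only for $n=2,3,5,9$, where the Hopf maps provide the models.

\section{Concluding remarks}

Theorems 5.2 and 7.1 concern all $n^2$ exponents at once, with $n$ fixed. They do not exclude symmetries which exist only when some exponents vanish, such as the two-row flipping principle, or which change $n$, such as the transmutation formula of \cite{bcs}. It would be interesting to classify these too. A new idea is needed, because the proof of Theorem 5.1 uses the fact that the dimension of $SO_n$ is less than half the number of exponents.

The exact formula in Theorem 2.4 is specific to $n=3$, and we do not obtain one for $3\times3$ matrices in higher dimensions. Theorem 7.1 shows that any formula for the full integrals with $n\geq4$ will have to be found without the help of a hidden symmetry.

\end{document}
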